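# Provably Efficient Model-Free Algorithms for Linear CMDPs in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) in episodic linear constrained Markov decision processes (CMDPs) under the resource limits of plain Q-learning: no stored transitions, no covariance matrices and no simulator. For feature dimension $d$, horizon $H$, $A$ actions and $K$ episodes, our algorithm stores $\tilde O(dH)$ numbers and uses $\tilde O(dA)$ operations per step. Its regret and constraint violation are $\tilde O(\mathrm{poly}(d,H)\sqrt{AK})$, without cancellation between episodes and without Slater's condition. To our knowledge, no algorithm with $o(d^2)$ memory was known to learn all linear MDPs from polynomially many episodes, even without constraints. Any algorithm needs $\Omega(dH)$ bits. In non-stationary CMDPs with variation budget $B$, the same resources give dynamic regret of the optimal order $B^{1/3}K^{2/3}$, with zero violation under Slater's condition. The main idea is to replace the agent's history by one policy with $dH$ parameters that regenerates equally useful data on demand.

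## 1 INTRODUCTION

Model-free RL is attractive because it is cheap. Q-learning with $d$ features keeps one weight vector per step of the horizon and discards each transition after using it. This matters for a controller that must run on a small device, respect safety constraints and keep adapting. In tabular problems, such low cost is compatible with efficient exploration (Jin et al., 2018), also under constraints (Wei et al., 2022) and drift (Wei et al., 2023).

With function approximation, the known guarantees cost much more. Wei et al. (2023) need two algorithms for non-stationary CMDPs: a light one for tabular problems, and a least-squares one for linear problems. The second inverts $d\times d$ matrices and reuses stored samples. They observe that on a tabular problem it needs as much memory as a model-based method. Its regret has order $B^{1/4}K^{3/4}$, and they ask whether model-free bounds can be tightened.

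The high cost is already present in stationary, unconstrained linear MDPs. An agent must know which directions it has explored, and the usual record of this has $d^2$ entries. We show that the record is unnecessary. Our contributions, compared with earlier work in Table 1, are the following.

- **Exploration at the cost of Q-learning.** Our algorithm, Rehearsal-Q, has $\sqrt K$ regret and violation on every feasible linear CMDP. It uses $\tilde O(dH)$ memory and first-order updates, and needs no coverage or eigenvalue assumption (Theorem 1).
- **A replacement for the replay buffer.** Any mixture of policies can be compressed online into one policy with $dH$ parameters. This policy has nearly the same reward and utility as the mixture, and its data control the prediction error on the mixture's data (Lemmas 2 and 3).
- **Optimal exponents under drift.** With the same resources, we improve $B^{1/4}K^{3/4}$ to $B^{1/3}K^{2/3}$ and keep zero violation (Theorem 2). Without constraints, $B$ need not be known (Theorem 3).

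The price is a larger polynomial factor in $d$, $H$ and $A$ than that of algorithms with unrestricted memory.

**Table 1.** Linear MDPs and CMDPs, omitting logarithmic factors and lower-order terms. Here $M=d^{7/2}H^6\sqrt A$ and $\delta$ is the Slater margin. ($^*$: for $K$ large enough.)

| Algorithm | Setting | Regret | Violation | Memory |
|---|---|---|---|---|
| Jin et al. (2020) | stationary MDP | $d^{3/2}H^2\sqrt K$ | – | $d^2H$ + samples |
| Zanette and Wainwright (2022) | stationary MDP | $d^{3/2}H^2\sqrt K$ | – | $d^3H^2$ |
| Wei and Luo (2021) | MDP, $B$ unknown | $d^{4/3}H^2B^{1/3}K^{2/3}$ | – | $d^2H$ + samples |
| Wei et al. (2023) | CMDP, $B$ known | $\frac{1+\delta}{\delta}d^{5/4}H^{9/4}B^{1/4}K^{3/4}$ | $0^*$ | $d^2H$ + samples |
| **Theorem 1** | stationary CMDP | $M\sqrt K$ | $M\sqrt K$ | $dH$ |
| **Theorem 2** | CMDP, $B$ known | $\frac H\delta MB^{1/3}K^{2/3}$ | $0^*$ | $dH$ |
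| **Theorem 3** | MDP, $B$ unknown | $MB^{1/3}K^{2/3}$ | – | $dH$ |

## 2 RELATED WORK

**Linear MDP.** Least-squares value iteration attains $\sqrt K$ regret (Jin et al., 2020), and a refinement attains the minimax rate (He et al., 2023). Langevin methods avoid matrix inversion but keep the data set (Ishfaq et al., 2024). Guarantees for first-order Q-learning assume exploratory data (Agarwal et al., 2022).

The closest work is Zanette and Wainwright (2022). As in the policy covers of Agarwal et al. (2020), they replay old policies instead of old samples. They keep $\tilde O(dH)$ policies, each described by $d\times d$ matrices. We also regenerate data, but from a single small policy. For contextual bandits, reductions to regression already allow first-order methods (Foster and Rakhlin, 2020), but there the learner does not have to reach new states.

**CMDP.** Ghosh et al. (2022) obtain $\sqrt K$ regret and violation in linear CMDPs. Kitamura et al. (2025) and Zhou (2026) control violation without cancellation by searching over the multiplier, as we do. Zhou (2026) obtains $\tilde O(d^{5/2}H^2\sqrt K)$ without strict feasibility. These works do not aim at near-linear memory.

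**Non-stationary MDP and CMDP.** Mao et al. (2020) prove a lower bound of order $B^{1/3}K^{2/3}$ for tabular MDPs, which are a special case of linear ones. Wei and Luo (2021) attain this order without knowing $B$. For CMDPs with linear structure, Ding and Lavaei (2022) and Wei et al. (2023) obtain order $K^{3/4}$.

**Tools.** We use the following existing ideas:

- feature matching from imitation learning (Abbeel and Ng, 2004; Moulin et al., 2025);
- log-barrier and log-determinant action distributions (Abe and Long, 1999; Foster et al., 2020);
- recursive regularization (Allen-Zhu, 2018);
- averaged least mean squares with a constant step (Bach and Moulines, 2013);
- bonuses from regressors fitted to noise (Ishfaq et al., 2021; Ash et al., 2022).

## 3 PROBLEM FORMULATION

The state space is measurable and may be infinite. There are $A$ actions and $K$ episodes of $H$ steps. Episode $k$ has kernels $\mathbb P_{k,h}$, rewards $r_{k,h}\in[0,1]$ and utilities $g_{k,h}\in[0,1]$, all unknown and fixed in advance. Every episode starts at $x_1$. A random initial state with a fixed law is covered by adding one step at the front.

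The agent sees only its own trajectory. We write $R_k$ and $G_k$ for the total reward and utility observed in episode $k$.

**Definition 1 (linear CMDP).** There is a known feature map with $\|\phi(x,a)\|_2\le1$ such that
$$r_{k,h}=\langle\phi,\theta_{k,r,h}\rangle,\qquad g_{k,h}=\langle\phi,\theta_{k,g,h}\rangle,\qquad \mathbb P_{k,h}(\cdot|x,a)=\langle\phi(x,a),\mu_{k,h}(\cdot)\rangle.$$
The vectors $\theta$ have norm at most $\sqrt d$, and $\|\int f\,d\mu_{k,h}\|_2\le\sqrt d\,\|f\|_\infty$ for bounded $f$.

A policy may be a mixture, which draws a Markov policy at the start of the episode. Let $V_k^\pi$ and $W_k^\pi$ be its expected total reward and utility in episode $k$, averaged over this draw. Let $q^\pi_{k,h}$ be the law of $(x_h,a_h)$.

Given a threshold $\rho\in[0,H]$, set $V_k^*=\sup\{V_k^\pi:W_k^\pi\ge\rho\}$. We assume a feasible policy exists. If $\pi_k$ is the policy used in episode $k$, the dynamic regret and constraint violation are
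$$\mathcal R(K)=\sum_{k=1}^K(V_k^*-V_k^{\pi_k}),\qquad \mathcal V(K)=\sum_{k=1}^K(\rho-W_k^{\pi_k}).$$
Taking the positive part of each summand gives the stronger measures $\mathcal R^+(K)$ and $\mathcal V^+(K)$. An unconstrained MDP is the case $g=0$, $\rho=0$.

**Variation.** Let
$$B_k=\sum_{j<k}\sum_{h=1}^H\Big(\|r_{j+1,h}-r_{j,h}\|_\infty+\|g_{j+1,h}-g_{j,h}\|_\infty+\sup_{x,a}\|(\mathbb P_{j+1,h}-\mathbb P_{j,h})(\cdot|x,a)\|_1\Big),$$
and $B=B_K$. This is at most the path length of the parameters when vector measures carry the norm $\sup_{|f|\le1}\|\int f\,d\mu\|_2$.

Only Theorem 2 uses the next assumption.

**Assumption 1 (Slater's condition).** For a known $\delta>0$, every episode has a policy with $W_k^\pi\ge\rho+\delta$.

**Resources.** We count stored real numbers and arithmetic operations. Gaussian samples and the scalar $\eta$ in (1) below are treated as exact.

## 4 ALGORITHM FOR LINEAR CMDPs

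For $w\in\mathbb R^d$, define
$$\pi^w(a|x)=\frac1{\eta-\langle w,\phi(x,a)\rangle},\qquad \phi(x,w)=\sum_a\pi^w(a|x)\phi(x,a),\tag{1}$$
where $\eta>\max_a\langle w,\phi(x,a)\rangle$ is the unique normalizer. For $w=(w_1,\dots,w_H)$, the *rehearsal policy* $\pi^w$ uses $w_h$ at step $h$.

Between epochs, the agent keeps only $w$ and a count $n$. Whenever it needs data, it plays $\pi^w$ for $n$ episodes. These are real episodes, and they count toward regret and violation.

Fix a failure probability $p\in(0,1)$ and large absolute constants $c_0,c_1$. Set
$$\iota=\lceil c_0\log(2dHAK/p)\rceil,\qquad \beta=12H\sqrt{d\iota},\qquad \gamma=c_1d^2H^4\sqrt A\,\iota^4.$$

> **Algorithm 1: Rehearsal-Q**
>
> Initialize $w=0$ and $n=1$. Repeat until $K$ episodes have been played:
>
> 1. **Plan.** Set $(\hat\pi,\hat V,\hat W)\leftarrow\mathrm{Plan}(w,n)$.
> 2. **Play.** Execute $\hat\pi$ until the $m\ge1$ episodes of this phase satisfy $\sum_k(\hat V+\hat W-R_k-G_k)\ge\gamma\sqrt{n+m}$.
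> 3. **Compress.** Let $\nu$ mix $\pi^w$ and $\hat\pi$ with weights proportional to $n$ and $m$. Set $n\leftarrow n+m$ and $w\leftarrow\mathrm{Compress}(\nu,n)$. Discard $\hat\pi$.

A *filter* reads pairs $(\phi_t,y_t)$ for $t\le n$, starts from a vector $z_0$, and computes
$$z_t=z_{t-1}+(y_t-\langle\phi_t,z_{t-1}\rangle)\phi_t,\qquad \bar z=\frac1{n+1}\sum_{t=0}^nz_t.$$
With Bellman targets, this is the linear Q-learning update with unit step size. A *noise filter* uses fresh independent draws $z_0\sim N(0,I)$ and $y_t\sim N(0,1)$.

> **Algorithm 2: Plan$(w,n)$**
>
> A *sweep* with multiplier $\lambda$ sets $V_{H+1}=W_{H+1}=0$ and does the following for $h=H,\dots,1$.
>
> 1. Play $n$ new episodes of $\pi^w$ and feed the features $\phi(x_h,a_h)$ to $\iota+2$ filters. Two start from $0$, use targets $r_{k,h}+V_{h+1}(x_{h+1})$ and $g_{k,h}+W_{h+1}(x_{h+1})$, and output $\bar z^r$ and $\bar z^g$. The others are noise filters with outputs $\bar z^1,\dots,\bar z^\iota$.
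> 2. Let $b_h=\beta\max_{j\le\iota}|\langle\phi,\bar z^j\rangle|$. Let $Q_h$ and $C_h$ be $\langle\phi,\bar z^r\rangle+b_h$ and $\langle\phi,\bar z^g\rangle+b_h$, clipped to $[0,H-h+1]$.
> 3. Let $\hat\pi_h(x)$ maximize $(Q_h+\lambda C_h)(x,\cdot)$, with a fixed tie-breaking rule. Let $V_h(x)$ and $W_h(x)$ be the values of $Q_h$ and $C_h$ at that action.
>
> The sweep yields $(\hat\pi,\hat V,\hat W)=(\hat\pi,V_1(x_1),W_1(x_1))$. It *passes* if $\hat W\ge\rho':=\rho-3/K$.
>
> Run sweeps at $\lambda=0$ and $\lambda=HK$. If the first passes, return it. Otherwise, if the second fails, return it. In the remaining case, bisect, keeping a failing sweep at $\lambda^-$ and a passing sweep at $\lambda^+$, until $\lambda^+-\lambda^-\le1/(HK)$. Return the mixture of these two triples that has $\hat W=\rho'$.

Functions of the state are evaluated on demand from the stored vectors. Compression uses a vector-valued virtual queue $Z_h$, which accumulates the mismatch in features.

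> **Algorithm 3: Compress$(\nu,n)$**
>
> Set $c_h=0$ for all $h$. For $j=0,\dots,J:=\lceil\log_2(An)\rceil$:
>
> 1. Set $\alpha_j=2^j/(An)$, $Z_h=0$ and $w'_h=c_h$.
> 2. For $t=1,\dots,n$, play one episode of $\nu$ and update, for every $h$,
> $$Z_h\leftarrow Z_h+\phi(x_h,a_h)-\phi(x_h,w'_h),\qquad w'_h\leftarrow c_h+Z_h/(\alpha_jt).$$
> 3. Set $c_h\leftarrow(c_h+w'_h)/2$.
>
> Return $w'$.

## 5 RESULTS FOR LINEAR CMDPs

Let $M=c_2d^{7/2}H^6\sqrt A\,\iota^6$ for a large absolute constant $c_2$. Quantities without an episode index refer to the model of episode 1. Define
$$\ell(\pi)=[V^*-V^\pi]_++[\rho-W^\pi]_+.$$

**Theorem 1.** *Algorithm 1 stores $O(dH\iota)$ numbers and uses $O(dA\iota)$ amortized operations per step. In a stationary linear CMDP, with probability at least $1-p$,*
$$\mathcal R^+(K)+\mathcal V^+(K)\le M\sqrt K.$$
*More generally, suppose $k_0\le K$ satisfies $B_{k_0}\le1/\sqrt{k_0}$. Then, with probability at least $1-p$,*
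$$\sum_{j\le k}\ell(\pi_j)\le M\sqrt k\qquad\text{for all }k\le k_0.\tag{2}$$

Memory of order $dH$ is needed for any sublinear regret.

**Proposition 1.** *Let $d$ be even and $H\ge2$. An algorithm that carries at most $d(H-1)/4$ bits between episodes has expected regret at least $(H-1)K/10$ on some stationary linear MDP with two actions.*

We outline the proof of Theorem 1 here and give the details in Appendices B–D. We consider only the first $k_0$ episodes, so we may assume that the model is constant afterwards. Every count $n$ that occurs is at most $k_0$. We write $q[f]=\int f\,dq$.

### 5.1 Compression

**Lemma 1.** *For every state $x$:*

1. *The map $w\mapsto\phi(x,w)$ is 2-Lipschitz and is the gradient of a convex function.*
2. *The weight $\omega_w(x,a)=A+\langle w,\phi(x,w)-\phi(x,a)\rangle$ is nonnegative, and*
$$\phi(x,a)\phi(x,a)^\top\preceq\omega_w(x,a)\sum_{a'}\pi^w(a'|x)\phi(x,a')\phi(x,a')^\top.$$

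Suppose that $\pi^w$ matched the mean features of $\nu$ exactly. By linearity, the two policies would have the same state distributions, reward and utility. The weight $\omega_w$ would also have mean exactly $A$ under $\nu$. By Cauchy–Schwarz, the mean absolute error of any linear predictor under $\nu$ would be at most $\sqrt A$ times its root mean square error under $\pi^w$. Thus matching $d$ means preserves the coverage we need.

Compress achieves an approximate match.

**Lemma 2.** *With probability at least $1-p/3$, every call to Compress returns $w$ such that, for all $h$,*
$$\big\|q_h^\nu[\phi(x,w_h)-\phi(x,a)]\big\|\le40\iota^{3/2}/\sqrt n,\qquad \|w_h\|\le41A\sqrt{n\iota}.$$

Let $\hat\pi_i$ be the policy of the $i$th Play phase and $m_i$ its length. Let $\bar\pi_i$ and $n_i$ be the rehearsal policy and count after epoch $i$. Take $\hat\pi_0=\bar\pi_0$ to be uniform, with $m_0=n_0=1$.

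Let $\underline q_{i,h}$ be the largest measure below all the laws $q^{\bar\pi_i}_{k,h}$, $k\le k_0$. In a stationary model it equals $q_h^{\bar\pi_i}$. Define
$$\mathcal D_{i,h}=\sum_{l=0}^im_lq_h^{\hat\pi_l},\qquad \Lambda_{i,h}=I+n_i\,\underline q_{i,h}[\phi\phi^\top],\qquad f_{i,h}=\|\phi\|_{\Lambda_{i,h}^{-1}}.$$
The measure $\mathcal D_{i,h}$ represents the history of Play phases. The function $f_{i,h}$ is the uncertainty left after a rehearsal. The algorithm computes neither. Put
$$N=dH\iota,\qquad E_i=40d^{3/2}H^2\iota^{5/2}\sqrt{n_i},\qquad U=140d^{3/2}H^2\iota^{5/2}\sqrt A.$$

**Lemma 3.** *On the event of Lemma 2, for all $i\le N$ and all $h$,*
$$\Big|n_iV^{\bar\pi_i}-\sum_{l\le i}m_lV^{\hat\pi_l}\Big|\le HE_i,\qquad \mathcal D_{i,h}[f_{i,h}]\le U\sqrt{n_i}.$$
*The first bound also holds with $W$ in place of $V$.*

### 5.2 Optimism

A sweep's features do not depend on its noise filters. These filters therefore reproduce the sensitivity of the Q-learning update to noise and initialization, and $\iota$ of them suffice for a valid bonus.

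**Lemma 4.** *With probability at least $1-p/3$, in every epoch $i$ we have $\hat V_i\ge V^*-2/K$ and $\hat W_i\ge\rho-3/K$. Moreover, both $\hat V_i-V^{\hat\pi_i}$ and $\hat W_i-W^{\hat\pi_i}$ lie in*
$$\Big[-\frac1K,\ \ \frac1K+24\beta\iota\sum_hq_h^{\hat\pi_i}[f_{i-1,h}]\Big].$$

### 5.3 Regret and Constraint Violation

By Lemma 4, a Play phase ends only if $f_{i-1,h}$ is large on the new data for some $h$. By Lemma 3, this function is small on the data of all earlier Play phases. Lemma 6 shows that this can happen fewer than $N$ times.

The stopping rule limits the loss of each Play phase to $O(\gamma\sqrt{n_i})$. Rehearsal is cheap because $\bar\pi_i$ has nearly the average reward and utility of those phases. Adding these costs gives (2).

**Remark 1 (large action sets).** The proofs use (1) only through Lemma 1. Appendix B shows that a log-determinant rule satisfies this lemma with $d+1$ in place of $A$. Making that replacement in Compress and $\gamma$ gives $M=\tilde O(d^4H^6)$. The memory carried between steps is unchanged, but each step then requires solving a convex program.

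## 6 NON-STATIONARY CMDPs

### 6.1 Known Variation Budget

Given an upper bound $B$ on the variation, set
$$\Phi=\sqrt K+B^{1/3}K^{2/3},\quad D=\min\{K,\lceil(K/B)^{2/3}\rceil\},\quad \xi=\frac{4H}\delta,\quad \epsilon=\min\Big\{\frac\delta2,\frac{70M\Phi}K\Big\}.$$
Here $\iota$ and $M$ are computed with $p/(2K)$ in place of $p$.

Periodic restarts alone do not let us apply Theorem 1, because the variation may concentrate in some frames. We add a test on observed performance, in the spirit of Wei and Luo (2021).

> **Algorithm 4: Non-stationary Rehearsal-Q**
>
> Divide the episodes into frames of length $D$. A *cycle* is a fresh run of Algorithm 1 with threshold $\rho+\epsilon$. After $m$ episodes of a cycle, its score is
> $$S_m=\sum_kR_k-\xi\Big[\sum_k(\rho+\epsilon-G_k)\Big]_+.$$
> Start a new cycle at the beginning of each frame, and whenever
> $$\frac{S_m}m+\frac{3\xi M}{\sqrt m}<\max_{1\le m'\le m}\Big\{\frac{S_{m'}}{m'}-\frac{3\xi M}{\sqrt{m'}}\Big\}.$$

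**Theorem 2.** *Algorithm 4 has the resource bounds of Theorem 1. Under Assumption 1, with probability at least $1-p$,*
$$\mathcal R(K)\le71\,\xi M\Phi,\qquad \mathcal V(K)\le69M\Phi-K\epsilon.$$
*In particular, $\mathcal V(K)\le0$ whenever $\delta K\ge140M\Phi$.*

The algorithm needs no information about how the variation is spread over time.

### 6.2 Unknown Variation Budget

Algorithm 1 also fits the MASTER reduction of Wei and Luo (2021).

**Theorem 3.** *Consider an unconstrained linear MDP with variation $B$ and $L$ stationary pieces, both unknown. MASTER with Algorithm 1 uses $\tilde O(dH)$ memory and $\tilde O(dA)$ amortized operations per step. With high probability,*
$$\mathcal R(K)=\tilde O\Big(M\min\big\{\sqrt{LK},\ B^{1/3}K^{2/3}+\sqrt K\big\}\Big).$$

## 7 CONCLUSION

Linear MDPs and CMDPs can be learned at the optimal rate in $K$ with the memory and per-step time of Q-learning, up to logarithmic factors. The same holds under drift, with the optimal exponent of $B$.

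We do not claim that $M$ is tight. It remains open whether the minimax dependence on $d$ and $H$ is attainable in near-linear memory. Our analysis also does not cover adversarial initial states, or constraints combined with an unknown budget.

## A NOTATION TABLE

| Notation | Meaning |
|---|---|
| $\hat\pi_i,\ m_i$ | optimistic policy of epoch $i$ and length of its Play phase |
| $\bar\pi_i,\ n_i$ | rehearsal policy and count after epoch $i$ |
| $\nu_i$ | mixture compressed in epoch $i$ |
| $\mathcal D_{i,h},\ f_{i,h}$ | history measure and uncertainty after rehearsal |
| $N$ | bound on the number of epochs |
| $E_i$ | bound on the accumulated compression error |
| $\ell(\pi)$ | reward shortfall plus utility shortfall |

## B AUXILIARY LEMMAS

Take $c_0$ large enough that $J+2$, the number of sweeps in Plan, and $2\log_2(K+1)+1$ are all at most $\iota$. Changing one kernel at a time shows that, for every policy and every count $n\le k_0$,
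$$\sum_{k<k_0}\|q^\pi_{k+1,h}-q^\pi_{k,h}\|_1\le B_{k_0}\le\frac1{\sqrt n},\qquad |V_k^\pi-V^\pi|,\ |W_k^\pi-W^\pi|\le HB_k.\tag{3}$$

**Proof of Lemma 1.** The vector $\pi=\pi^w(\cdot|x)$ uniquely maximizes $\sum_a\pi_a\langle w,\phi(x,a)\rangle+\sum_a\log\pi_a$ over the simplex. The maximum is convex in $w$, with gradient $\phi(x,w)$. If $\pi'$ corresponds to $w'$, then Cauchy–Schwarz and (1) give
$$\|\pi-\pi'\|_1^2\le\sum_a\frac{(\pi_a-\pi_a')^2}{\pi_a\pi_a'}=\sum_a(\pi_a-\pi_a')\langle w-w',\phi(x,a)\rangle\le\|\pi-\pi'\|_1\|w-w'\|.$$
This proves part 1.

Multiply $1/\pi_a=\eta-\langle w,\phi(x,a)\rangle$ by $\pi_a$ and sum to get $\eta=A+\langle w,\phi(x,w)\rangle$. Hence $\omega_w(x,a)=1/\pi_a$, which proves part 2. ∎

**The rule of Remark 1.** Put $\psi_a=(1,\phi(x,a))$ and $S(\pi)=\sum_a\pi_a\psi_a\psi_a^\top$, acting on the span of the $\psi_a$. Replace $\sum_a\log\pi_a$ by $\log\det S(\pi)$ in the maximization above.

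First-order optimality gives $\|\psi_a\|^2_{S^{-1}}\le d+1+\langle w,\phi(x,w)-\phi(x,a)\rangle$. Since $\psi_a\psi_a^\top\preceq\|\psi_a\|^2_{S^{-1}}S$, part 2 follows with $d+1$ in place of $A$. For part 1, let $e=\phi(x,w)-\phi(x,w')$. Adding the two optimality conditions and using $\|S\|,\|S'\|\le2$ gives
$$\langle w-w',e\rangle\ge\mathrm{tr}\big((S'^{-1}-S^{-1})(S-S')\big)\ge\tfrac14\|S-S'\|_F^2\ge\tfrac12\|e\|^2.$$

**Lemma 5 (confidence bounds for a filter).** *Let $(x_t,a_t,y_t)$, $t\le n\le K$, be independent, and put $\phi_t=\phi(x_t,a_t)$. Suppose that $\mathbb E\phi_t\phi_t^\top\succeq\Sigma\succeq0$, that $y_t\in[0,H]$, and that*
$$|\mathbb E[y_t|x_t,a_t]-\langle\phi_t,\theta\rangle|\le H/\sqrt n,\qquad\|\theta\|\le H\sqrt d.$$
*Let $\bar z$ be the output of the filter started at $0$, and let $\bar z^1,\dots,\bar z^\iota$ be the outputs of noise filters on the same features. Put $\Lambda=I+n\Sigma$. For each fixed $v$, with probability at least $1-e^{-\iota/2}$,*
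$$|\langle v,\bar z-\theta\rangle|\le\beta\max_j|\langle v,\bar z^j\rangle|\le12\beta\iota\|v\|_{\Lambda^{-1}}.$$

**Proof.** Assume $v\ne0$ and put $v'=v/(n+1)$. Define, backward in time,
$$u_n=v',\qquad u_{t-1}=(I-\phi_t\phi_t^\top)u_t+v',\qquad s_t=\langle\phi_t,u_t\rangle.$$
Backward induction shows that every filter on these features satisfies
$$\langle v,\bar z\rangle=\langle u_0,z_0\rangle+\sum_ts_ty_t.$$
Summing the recursion gives $v=u_0+\sum_ts_t\phi_t$. Let $\sigma^2=\|u_0\|^2+\sum_ts_t^2$.

*Step 1: the error and the bonus in terms of $\sigma$.* Condition on all $(x_t,a_t)$. We have
$$\langle v,\bar z-\theta\rangle=\sum_ts_t(y_t-\langle\phi_t,\theta\rangle)-\langle u_0,\theta\rangle.$$
By Hoeffding's inequality and Cauchy–Schwarz, except with probability $2e^{-2\iota}$,
$$|\langle v,\bar z-\theta\rangle|\le H(\sqrt\iota+1+\sqrt d)\sigma\le\beta\sigma/4.$$
The variables $\langle v,\bar z^j\rangle$ are independent with law $N(0,\sigma^2)$. Each has absolute value below $\sigma/4$ with probability less than $1/e$. So their largest absolute value lies in $[\sigma/4,\,2\sqrt\iota\,\sigma]$, except with probability $e^{-\iota}+2\iota e^{-2\iota}$.

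*Step 2: the size of $\sigma$.* Since $\|\phi_t\|\le1$, we have $\|u_{t-1}\|^2\le\|u_t\|^2-s_t^2+2\langle u_{t-1},v'\rangle$. Hence, for every $j$,
$$\|u_j\|^2+\sum_{t>j}s_t^2\le\mathcal E:=\frac2{n+1}\sum_{t=0}^n|\langle u_t,v\rangle|.\tag{4}$$

The vector $u_t$ depends only on $\phi_{t+1},\dots,\phi_n$. Given these, $s_t^2$ has mean at least $\|u_t\|_\Sigma^2$ and is at most $\|u_t\|^2$. Fix $c>0$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives an exponential supermartingale in reverse time. By Markov's inequality, except with probability $e^{-\iota}$,
$$\sum_{t=1}^n\mathbf 1\{\|u_t\|^2\le c\}\|u_t\|_\Sigma^2\le2\sum_ts_t^2+2c\iota.$$

Take a union bound over $c=2^{-j}\|v\|^2$ for integers $0\le j\le2\log_2(n+1)$. Since $\|v'\|\le\max_t\|u_t\|\le\|v\|$, one of these values lies between $\max_t\|u_t\|^2$ and twice that number. With (4), this gives $\sum_{t=0}^n\|u_t\|_\Sigma^2\le(3+4\iota)\mathcal E$, and therefore
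$$\frac1{n+1}\sum_{t=0}^n\|u_t\|_\Lambda^2\le8\iota\mathcal E.$$
Cauchy–Schwarz in the definition of $\mathcal E$ now gives $\mathcal E\le2\|v\|_{\Lambda^{-1}}\sqrt{8\iota\mathcal E}$. Thus $\sigma\le\sqrt{\mathcal E}\le6\sqrt\iota\,\|v\|_{\Lambda^{-1}}$. The failure probabilities sum to at most $e^{-\iota/2}$. ∎

**Lemma 6 (counting).** *Let $\tau_1,\dots,\tau_L$ be measures on the unit ball of $\mathbb R^d$ with combined mass at most $K$. Suppose that for each $l$ there are $\Lambda_l\succeq I$ and $U_l\ge2\sqrt d$ with*
$$\sum_{j<l}\tau_j\big[\|\phi\|_{\Lambda_l^{-1}}\big]\le U_l,\qquad \tau_l\big[\|\phi\|_{\Lambda_l^{-1}}\big]\ge2U_l.$$
*Then $L\le d\log_2(1+K^2)$.*

**Proof.** For $v\sim N(0,\Lambda_l^{-1})$, the quantity
$$\tau_l[|\langle v,\phi\rangle|]-\sum_{j<l}\tau_j[|\langle v,\phi\rangle|]-\|v\|$$
has mean at least $\sqrt{2/\pi}\,U_l-\sqrt d>0$. Choose $v_l$ for which it is positive.

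Put $y_l=\tau_l[\phi\,\mathrm{sign}\langle v_l,\phi\rangle]$ and $T_l=I+\sum_{j<l}y_jy_j^\top$. Since $|\langle v_l,y_j\rangle|\le\tau_j[|\langle v_l,\phi\rangle|]$, with equality for $j=l$,
$$\langle v_l,y_l\rangle>\|v_l\|+\sum_{j<l}|\langle v_l,y_j\rangle|\ge\|v_l\|_{T_l}.$$
Hence $\|y_l\|_{T_l^{-1}}>1$, and so $\det T_{l+1}>2\det T_l$. Finally, $\sum_l\|y_l\|\le K$ gives $\det T_{L+1}\le(1+K^2)^d$. ∎

## C PROOFS OF THE TECHNICAL LEMMAS

### C.1 Proof of Lemma 2

Fix a call and a step $h$. By Lemma 1, there is a convex function $F$ with 2-Lipschitz gradient
$$\nabla F(w)=q_h^\nu[\phi(x,w)-\phi(x,a)].$$
In stage $j$, let $c^j$ be the center and $\hat w^j$ the last iterate. Let $w_*^j$ minimize $F_j(w)=F(w)+\frac{\alpha_j}2\|w-c^j\|^2$, so that $\nabla F(w_*^j)=\alpha_j(c^j-w_*^j)$.

*Step 1: one stage.* Write $w_t$ and $Z_t$ for the iterate and queue after $t$ episodes. Put
$$Y_t=Z_t+t\nabla F(w_*^j)=\alpha_jt(w_t-w_*^j).$$
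The increments of $Y$ have norm at most 4. By (3), their conditional mean is within $2/\sqrt n$ of $\nabla F(w_*^j)-\nabla F(w_{t-1})$. By convexity, this last vector has nonpositive inner product with $Y_{t-1}$. Hence
$$\|Y_t\|^2\le\|Y_{t-1}\|^2+2\langle Y_{t-1},e_t\rangle+4\|Y_{t-1}\|/\sqrt n+16,$$
where the $e_t$ are martingale differences with $\|e_t\|\le4$.

Stop at the first time $\|Y_t\|$ exceeds $y=20\sqrt{n\iota}$, or at time $n$. By Azuma's inequality, except with probability $e^{-\iota}$, the stopped value satisfies
$$\|Y\|^2\le12y\sqrt{n\iota}+4y\sqrt n+16n<y^2.$$
So the level $y$ is never exceeded, and
$$\alpha_j\|\hat w^j-w_*^j\|\le\kappa:=20\sqrt{\iota/n}.\tag{5}$$
There are at most $HK$ pairs of a stage and a step. Thus (5) holds for all of them with probability at least $1-p/3$.

*Step 2: the first stage.* Since $c^0=0$, Lemma 1 gives
$$\alpha_0\|w_*^0\|^2=-\langle w_*^0,\nabla F(w_*^0)\rangle=A-q_h^\nu[\omega_{w_*^0}]\le A.$$
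Thus $\|w_*^0\|\le A\sqrt n$ and $\|\nabla F(w_*^0)\|\le1/\sqrt n$.

*Step 3: later stages.* Up to a constant, $F_{j+1}=F_j+\frac{\alpha_j}2\|\cdot-\hat w^j\|^2$. By (5), $\|\nabla F_{j+1}(w_*^j)\|\le\kappa$. Strong convexity then gives $\alpha_{j+1}\|w_*^{j+1}-w_*^j\|\le\kappa$. Consequently
$$\nabla F(w_*^{j+1})-\nabla F(w_*^j)=\alpha_j(\hat w^j-w_*^j)+\alpha_{j+1}(w_*^j-w_*^{j+1})$$
has norm at most $2\kappa$. Since $\alpha_J\ge1$, the output satisfies
$$\|\nabla F(\hat w^J)\|\le n^{-1/2}+2J\kappa+2\kappa\le2\iota\kappa,\qquad \|\hat w^J\|\le A\sqrt n+2\kappa/\alpha_0\le41A\sqrt{n\iota}.\qquad∎$$

### C.2 Proof of Lemma 3

*Step 1: one compression.* Consider epoch $l$, and put $e=40\iota^{3/2}/\sqrt{n_l}$. Let $\zeta_h$ be the $L^1$ distance between the state laws of $\bar\pi_l$ and $\nu_l$ at step $h$. Let $q'_h$ draw the state as $\nu_l$ does and the action as $\bar\pi_l$ does. Then
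$$\|q_h^{\bar\pi_l}-q_h'\|_1=\zeta_h,\qquad \|q_h'[\phi]-q_h^{\nu_l}[\phi]\|\le e,$$
where the second bound is Lemma 2.

Let $f=\langle\phi,\theta\rangle$ with $|f|\le1$ and $\|\theta\|\le\sqrt d$. It follows that
$$|q_h^{\bar\pi_l}[f]-q_h^{\nu_l}[f]|\le\zeta_h+\sqrt d\,e.$$
This applies to $f=\mathbb P_hf'$ for every $|f'|\le1$. Hence $\zeta_{h+1}\le\zeta_h+\sqrt d\,e$, with $\zeta_1=0$. It also applies to $r_h$, to $g_h$, and to $\langle\phi,v\rangle$ for unit vectors $v$. So at every step, the two policies differ by at most $H\sqrt d\,e$ in state law, mean feature, mean reward and mean utility.

*Step 2: repeated compression.* Since $n_lq_h^{\nu_l}=n_{l-1}q_h^{\bar\pi_{l-1}}+m_lq_h^{\hat\pi_l}$,
$$n_iq_h^{\bar\pi_i}-\mathcal D_{i,h}=\sum_{l=1}^in_l\big(q_h^{\bar\pi_l}-q_h^{\nu_l}\big).$$
For $i\le N$, the measures $n_iq_h^{\bar\pi_i}$ and $\mathcal D_{i,h}$ therefore differ by at most $E_i$ in each of the same four respects. Summing over $h$ proves the bounds on $V$ and $W$.

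*Step 3: coverage.* Drop the indices $i$ and $h$, and let $w$ be the parameter of $\bar\pi_i$ at step $h$. By Step 2, both $\mathcal D[\phi(x,w)]$ and $\mathcal D[\phi(x,a)]$ are within $E$ of $nq^{\bar\pi}[\phi]$. Hence
$$\mathcal D[\omega_w]\le An+2\|w\|E\le3300\,Ad^{3/2}H^2\iota^3n.$$

Choose $\chi(x)\in[0,1]$ so that the state marginal of $\chi\mathcal D$ is the minimum of the state marginals of $\mathcal D$ and $n\underline q$. By (3), $\|q^{\bar\pi}-\underline q\|_1\le1/\sqrt n$. Therefore $\mathcal D[1-\chi]\le E+\sqrt n\le2E$.

Put $\bar f(x)^2=\sum_a\pi^w(a|x)f(x,a)^2$. Lemma 1 gives $f^2\le\omega_w\bar f^2$. The measure $\underline q$ draws actions from $\pi^w$, so
$$\mathcal D[\chi\bar f^2]\le n\underline q[f^2]=\mathrm{tr}\big(\Lambda^{-1}(\Lambda-I)\big)\le d.$$
Since $f\le1$, Cauchy–Schwarz gives
$$\mathcal D[f]\le\mathcal D[1-\chi]+\sqrt{\mathcal D[\omega_w]\,\mathcal D[\chi\bar f^2]}\le2E+\sqrt{d\,\mathcal D[\omega_w]}\le U\sqrt n.\qquad∎$$

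### C.3 Proof of Lemma 4

*Step 1: one step of a sweep.* Consider step $h$ of a sweep in epoch $i$, and condition on the past. The functions $V_{h+1}$ and $W_{h+1}$ are fixed, and the next $n$ episodes are independent.

Both $r_h+\mathbb P_hV_{h+1}$ and $g_h+\mathbb P_hW_{h+1}$ are linear in $\phi$, with coefficients of norm at most $H\sqrt d$. Drift changes each target's conditional mean by at most $HB_{k_0}\le H/\sqrt n$. Thus Lemma 5 applies with $\Lambda=\Lambda_{i-1,h}$.

Call a state $x$ *bad* if the conclusion of Lemma 5 fails at $v=\phi(x,a)$ for some action and one of the two targets. Each fixed state is bad with probability at most $2Ae^{-\iota/2}$. Define
$$\Delta_h^r=Q_h-r_h-\mathbb P_hV_{h+1},\qquad \Delta_h^g=C_h-g_h-\mathbb P_hW_{h+1}.$$
These are always bounded by $H$ in absolute value. At states that are not bad,
$$0\le\Delta_h^r,\ \Delta_h^g\le2b_h\le24\beta\iota f_{i-1,h}.\tag{6}$$

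*Step 2: bad states are rare under all policies simultaneously.* We use an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). Choose pairs $(x^j,a^j)$ whose features form a basis of the feature span, with absolute determinant at least half the supremum. By Cramer's rule, every feature has coefficients at most 2 in absolute value in this basis.

For $h\ge2$, the state law of every policy is therefore dominated by the fixed measure $2\sum_j\mathbb P_{h-1}(\cdot|x^j,a^j)$, which has mass at most $2d$. For $h=1$, use the point mass at $x_1$.

By Fubini's theorem and Markov's inequality, this measure gives the bad set mass at most $1/(H^2K)$, except with probability $4dAH^2Ke^{-\iota/2}$. There are at most $K$ sweep steps in total, so the overall failure probability is at most $p/3$. Work on the complement.

*Step 3: one sweep.* For the sweep's policy, telescoping gives
$$\hat V-V^{\hat\pi}=\sum_hq_h^{\hat\pi}[\Delta_h^r],\qquad \hat W-W^{\hat\pi}=\sum_hq_h^{\hat\pi}[\Delta_h^g].$$
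Bad states contribute at most $1/K$ in absolute value to each sum. With (6), this proves the stated interval for each sweep. By linearity it also holds for the returned mixture.

Since the sweep is greedy, every policy $\pi$ satisfies
$$\hat V+\lambda\hat W-V^\pi-\lambda W^\pi\ge\sum_hq_h^\pi[\Delta_h^r+\lambda\Delta_h^g]\ge-(1+\lambda)/K.$$
Taking the supremum over feasible policies yields
$$\hat V\ge V^*-1/K+\lambda(\rho-1/K-\hat W).\tag{7}$$

*Step 4: the search.* At $\lambda=HK$, (7) and $\hat V\le H$ imply $\hat W\ge\rho'$, so this sweep passes. If the sweep at $\lambda=0$ passes, (7) finishes the proof.

Otherwise, let $\alpha$ be the weight of the passing sweep in the returned mixture. This mixture has $\hat W=\rho'$. Replace $\rho-1/K$ by the smaller number $\rho'$ in (7), and average over the two sweeps:
$$\hat V\ge V^*-1/K-\alpha(\lambda^+-\lambda^-)(\hat W^+-\rho')\ge V^*-2/K.\qquad∎$$

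## D PROOFS OF THEOREM 1 AND PROPOSITION 1

### D.1 Proof of Theorem 1

*Resources.* A sweep stores $O(H\iota)$ vectors, and Plan holds at most three sweeps at a time. Compress adds $O(H)$ vectors. Choosing an action or evaluating a target takes $O(A\iota)$ inner products. Initialization costs are amortized over the episodes that follow.

*Play phases.* Work on the events of Lemmas 2 and 4. Put
$$\mathrm{gap}_i=\hat V_i+\hat W_i-V^{\hat\pi_i}-W^{\hat\pi_i}.$$
Lemma 4 gives $\ell(\hat\pi_i)\le\mathrm{gap}_i+5/K$.

By Hoeffding's inequality and (3), the following holds with probability at least $1-p/3$. In every Play phase and for every $m$, the observed sum after $m$ episodes is within $4H\sqrt{m\iota}$ of $m\,\mathrm{gap}_i$. The sum overshoots its threshold by at most $2H$, and $\gamma\ge12H\sqrt\iota$. Hence, throughout the phase,
$$m\,\ell(\hat\pi_i)\le2\gamma\sqrt{n_{i-1}+m}.\tag{8}$$

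*Number of epochs.* If the $i$th Play phase ends, then $m_i\,\mathrm{gap}_i\ge\frac23\gamma\sqrt{n_i}$. By Lemma 4, some step $h$ then satisfies
$$m_iq_h^{\hat\pi_i}[f_{i-1,h}]\ge\frac{\gamma\sqrt{n_i}}{96H\beta\iota}\ge2U\sqrt{n_i},$$
where the last inequality holds for $c_1$ large enough. For $i\le N$, Lemma 3 gives $\mathcal D_{i-1,h}[f_{i-1,h}]\le U\sqrt{n_i}$.

Suppose $N$ Play phases end. Then some step $h$ occurs in this way for at least $d\iota$ of them. Apply Lemma 6 to the images under $\phi$ of the corresponding measures $m_iq_h^{\hat\pi_i}$. It gives $d\iota\le d\log_2(1+K^2)$, a contradiction. So at most $N$ epochs begin.

*Rehearsal and compression.* By Lemma 3, (8) and subadditivity of the positive part,
$$n_i\ell(\bar\pi_i)\le\sum_{l\le i}m_l\ell(\hat\pi_l)+2HE_i\le3N\gamma\sqrt{n_i}.$$
By convexity,
$$n_i\ell(\nu_i)\le n_{i-1}\ell(\bar\pi_{i-1})+m_i\ell(\hat\pi_i)\le5N\gamma\sqrt{n_i}.$$
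Thus a Plan or Compress phase with count $n$ loses at most $5N\gamma/\sqrt n$ per episode. It lasts at most $H\iota n$ episodes. Its first $T$ episodes therefore lose at most $5N\gamma\sqrt{H\iota T}$.

*Total.* The first $k$ episodes contain at most $2N$ such phases and at most $N$ Play phases. By Cauchy–Schwarz and (8),
$$\sum_{j\le k}\ell(\pi_j)\le5N\gamma\sqrt{2NH\iota k}+2N\gamma\sqrt k=O\big(d^{7/2}H^6\iota^6\sqrt{Ak}\big).$$
This proves (2). The stationary claim is the case $k_0=K$. ∎

### D.2 Proof of Proposition 1

Use $d/2$ states, two actions and one-hot features. Every transition is uniform over the states. The first step has zero reward. For $h\ge2$, the reward is $\mathbf 1\{a=s_{h,x}\}$, where the $T=d(H-1)/2$ bits $s_{h,x}$ are independent and uniform.

Let $X$ be the memory at the start of an episode, and let $\mathsf H$ denote entropy in bits. By the chain rule and subadditivity,
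$$\sum_{h,x}\mathsf H(s_{h,x}\mid X,s_{<h})\ge\mathsf H(s\mid X)\ge T/2.$$
The action at $(h,x)$ depends only on $X$, $s_{<h}$ and independent randomness. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$. It therefore exceeds $1/10$. Each error costs one unit of reward, so summing over episodes proves the claim. ∎

## E PROOF OF THEOREM 2

Let $v_k$ be the optimal value in episode $k$ for the threshold $\rho+\epsilon$. A policy with utility shortfall $y$ becomes feasible when mixed with the Slater policy, with weight $y/(y+\delta/2)$ on the latter. Hence every policy satisfies
$$V_k^\pi\le v_k+\tfrac\xi2[\rho+\epsilon-W_k^\pi]_+.\tag{9}$$
Fix a frame with variation $b$. Within it, each policy's reward and utility vary by at most $Hb$. By (9), $v_k$ varies by at most $\xi Hb$.

*One cycle.* Measure all values in the model of the cycle's first episode, and call its tightened optimum $v$. For the first $m$ episodes of the cycle, put
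$$X_m=\sum_k(v-V^{\pi_k}),\qquad Y_m=\sum_k(\rho+\epsilon-W^{\pi_k}),\qquad \Psi_m=X_m+\xi[Y_m]_+.$$
Applying (9) to the uniform mixture of the policies used gives
$$\Psi_m\ge\max\{X_m,\ \tfrac\xi2[Y_m]_+\}\ge0.\tag{10}$$

Let $\Gamma=\xi M$. Apply Azuma's inequality and Theorem 1, with a union bound over cycles. With probability at least $1-p$, in every cycle,
$$|mv-S_m-\Psi_m|\le\Gamma(\sqrt m+mb)\ \text{ for all }m,\qquad \Psi_m\le\Gamma\sqrt m\ \text{ for }m\le b^{-2}.\tag{11}$$
Each episode increases $\Psi$ by at most $(1+\xi)H\le\Gamma$.

Suppose $b\le1$. Let $m_*=\lfloor b^{-2}\rfloor$, with $m_*=\infty$ if $b=0$. For $m\le m_*$, (11) gives $|S_m/m-v|\le3\Gamma/\sqrt m$, so the restart test does not fire.

If $m>m_*$ and the test does not fire at $m$, then comparison with $m'=m_*$ gives
$$S_m/m\ge v-9\Gamma/\sqrt{m_*}\ge v-13\Gamma b.$$
By (11), $\Psi_m\le15\Gamma bm$. Allowing for the final episode, every cycle of length $m>m_*$ has $\Psi_m\le16\Gamma bm$. If $b>1$, this bound is immediate for every cycle.

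*All cycles.* Only the last cycle of a frame can have length at most $m_*$, and it then has $\Psi\le\Gamma\sqrt D$. Our choice of $D$ gives
$$\lceil K/D\rceil\sqrt D\le2\Phi,\qquad D\sum_{\text{frames}}b\le2\Phi,$$
where we use that $b=0$ when $D=1$. Therefore $\sum_{\text{cycles}}\Psi\le34\Gamma\Phi$.

*Dynamic regret.* By (9), $V_k^*\le v_k+\xi\epsilon/2$. Using (10) and accounting for drift within frames,
$$\mathcal R(K)\le\sum_{\text{cycles}}\Psi+2\xi HD\sum_{\text{frames}}b+\tfrac\xi2K\epsilon\le(34+2+35)\Gamma\Phi.$$

*Constraint violation.* Again by (10),
$$\mathcal V(K)\le\frac2\xi\sum_{\text{cycles}}\Psi+HD\sum_{\text{frames}}b-K\epsilon\le69M\Phi-K\epsilon.$$
The restart test needs only running sums and a running maximum, so the resource bounds are unchanged. ∎

## F PROOF OF THEOREM 3

We use the following case of the main theorem of Wei and Luo (2021).

> In round $k$, policy $\pi$ has mean reward $F_k(\pi)\in[0,1]$, fixed in advance, and $F_k^*$ is the optimal value. The observed reward is $X_k\in[0,1]$. Let $\Delta(k)\ge\sup_\pi|F_{k+1}(\pi)-F_k(\pi)|$ and $\Delta_k=\sum_{j<k}\Delta(j)$. Fix $c\ge1$.
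>
> Suppose a base algorithm outputs $\tilde F_k\in[0,1]$ before each round. Suppose that, whenever $\Delta_k\le(c\sqrt k+1)/k$, with probability at least $1-p/K$,
> $$\tilde F_k\ge\min_{j\le k}F_j^*-\Delta_k,\qquad\sum_{j\le k}(\tilde F_j-X_j)\le c\sqrt k+1+k\Delta_k.$$
> Let $L-1$ be the number of nonzero $\Delta(k)$. Then MASTER, without knowing $L$ or $\Delta_K$, guarantees with high probability
> $$\sum_k(F_k^*-X_k)=\tilde O\big(\min\{c\sqrt{LK},\ c^{2/3}\Delta_K^{1/3}K^{2/3}+c\sqrt K\}\big).$$

Run Algorithm 1 with $g=0$, $\rho=0$ and failure probability $p/(2K)$. Take
$$F_k(\pi)=V_k^\pi/H,\qquad X_k=R_k/H,\qquad c=11M/H,\qquad \Delta(k)=2c(B_{k+1}-B_k).$$
Define the index by $\tilde F_1=1$ and
$$\tilde F_{k+1}=\min\Big\{1,\ \frac1H\Big(\frac1k\sum_{j\le k}R_j+\frac{2M}{\sqrt k}\Big)\Big\}.$$

The condition on $\Delta_k$ implies $B_k\le1/\sqrt k$. Theorem 1, (3) and Azuma's inequality then give, with the required probability,
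$$\Big|\sum_{j\le t}R_j-tV_1^*\Big|\le2M\sqrt t\qquad\text{for all }t\le k.$$
Thus $\tilde F_k\ge F_1^*$, and
$$\sum_{j\le k}(H\tilde F_j-R_j)\le H+\sum_{t<k}\frac{4M}{\sqrt t}+2M\sqrt k\le11M\sqrt k.$$
Both requirements hold. Multiply the resulting bound by $H$, and use Azuma's inequality to replace observed rewards by expected ones. This gives the stated regret.

MASTER schedules instances on dyadic intervals. Each scheduling coin can be drawn when its interval begins, and at most one instance per scale is alive at a time. Its tests use running sums and a running minimum. It therefore holds $O(\log K)$ copies of Algorithm 1, and only one of them acts in each episode. ∎
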